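\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pu}{p^{\mathrm{u}}}
\newcommand{\Ku}{K^{\mathrm{u}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Descent: Exact Limits of Lossless Neural Lifting for MAP Inference in Arbitrary-Order Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
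Instance-wise neural solvers for MAP inference train a network to lower the multilinear energy of a product distribution. We determine the best worst-case guarantee available to such training, for every finite family of factor tables and with no bound on network size or training time. The guarantee is the value of a descent problem whose dimension does not depend on the number of variables. No descent run from uninformed marginals beats it, and gradient flow through a two-layer residual GNN, with one dummy variable and a designed initialization, comes arbitrarily close. For nonnegative scores of order $k$ on $q$ labels, the optimal ratio is $(1+o(1))\sqrt{e(q-1)k}/q^k$ as $k/q\to\infty$. Semidefinite programming achieves $\Omega(qk/q^k)$ in polynomial time, so descent with unlimited resources obtains only the square root of its advantage over guessing. For signed tables, the guaranteed fraction of the optimal improvement over a random assignment is exactly $(q-1)^{-2}$ at order two and zero from order three on. In particular, a single lossless lifting solves all binary pairwise models of a given size and precision exactly, whereas free logits guarantee no positive fraction. The impossibility results use no complexity assumption.
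\end{abstract}

\section{Introduction}

Let $E$ be an energy on $n$ variables with $q$ labels each, given as an average of local factors. Its expectation under a product distribution is a multilinear function $F$ with the same minimum as $E$~\citep{lehuu}. Many unsupervised neural solvers let a network output the marginals, train it on such a loss, and round the result~\citep{erdos,schuetz,satfund}. Whether this can compete with classical algorithms is disputed~\citep{angelini,gamarnik}.

Wang, Ying, Luo and Yu~\citep{remap} isolated what the network contributes. Their method \textsc{ReMAP} adds a GNN output to free logits, $z=u+\rho_v(G)$. They prove that this lifting leaves the landscape intact and acts on gradient flow only through the preconditioner $I+JJ^\top$. Their convergence rates apply once the loss is already near its minimum. This leaves a global question: how good a solution can a change of metric deliver?

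We answer this question exactly in the worst case. A metric can choose among the descending paths of $F$, but it cannot create new ones. We show that a single network can make the best choice on all instances of a given size and precision at once. We then show that the best descending path is governed, in the worst case, by a polynomial in a bounded number of variables. For families closed under relabeling there is only one variable, the position on the line through the uniform distribution and a MAP assignment. The resulting thresholds differ from those of polynomial-time computation in both directions. They permit exact solution of Max-Cut, yet at high order they fall below semidefinite programming by an unbounded factor.

There are four contributions.
\begin{itemize}[leftmargin=*]
\item We identify the worst-case power of descent for every finite family of factor tables (Corollary~\ref{cor:exact}). The barrier holds on sparse random instances, for every architecture and every training time.
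\item We prove a square-root law. For nonnegative scores of order $k$, the best ratio is asymptotic to $\sqrt{e(q-1)k}/q^k$ (Theorem~\ref{thm:sqrt}). For $q=2$, a descending path within a constant factor of this ratio can be found in polynomial time.
\item We classify signed models by their interaction orders (Theorem~\ref{thm:orders}). On binary pairwise models, lifting raises the guaranteed fraction of the optimal improvement from zero to one (Theorem~\ref{thm:pair}).
\item For Boolean predicates with a nonzero quadratic part, we show that descent beats a random assignment exactly when Hast's criterion holds (Theorem~\ref{thm:hast}).
\end{itemize}

\textbf{Related work.} Appendix~\ref{app:related} discusses earlier barriers, approximation algorithms and designed networks, and credits the ideas that we borrow.

\section{Preliminaries}

\textbf{Markov Random Field.} An instance is an energy $E(x)=\frac1M\sum_{j=1}^M\theta_j(x_{C_j})$ on $[q]^n$, where $q\ge2$ and each scope $C_j$ is a tuple of distinct variables. For a table $\theta$ of order $k$, write $\theta(p_1,\dots,p_k)$ for its expectation under independent labels with laws $p_1,\dots,p_k$. On the product of simplices $\cP=\Delta_q^n$, put
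\[
F(p)=\frac1M\sum_j\theta_j\bigl((p_i)_{i\in C_j}\bigr).
\]
We write $\pu$ for the uniform marginals, $\bar E=F(\pu)$ for the energy of a random assignment, and $E_\star=\min E=\min F$. Conditional-expectation rounding replaces one block $p_i$ at a time by a best vertex, and never increases $F$.

A \emph{language} $\cL$ is a finite set of tables. It is \emph{label-symmetric} if it is closed under permuting the labels of any one argument. For $q=2$ this means that variables may be negated. Every table is uniquely a sum $\sum_S\theta_S$, where $\theta_S$ depends on the arguments in $S$ and has uniform mean zero in each of them. Its \emph{interaction orders} are the sizes $|S|\ge1$ with $\theta_S\ne0$.

\textbf{Graph Neural Networks.} A residual lifting sets $z=u+\rho_v(G)$ and $p_i=\mathrm{softmax}(z_i)$, where $G$ joins variables that share a scope. Joint gradient flow is the Euclidean gradient flow of $F(p)$ in all of $(u,v)$. Our positive results use the two-layer GraphSAGE branch of~\citep{remap},
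\begin{equation}\label{eq:sage}
h_i^{(l)}=\tanh\Bigl(A_lh_i^{(l-1)}+B_l\operatorname*{mean}_{j\in\mathcal N(i)}h_j^{(l-1)}+b_l\Bigr),\qquad l=1,2.
\end{equation}
The embeddings $h_i^{(0)}$ are trainable, an empty mean is zero, and a shared affine decoder maps $[h_i^{(0)},h_i^{(1)},h_i^{(2)}]$ to $\rho_{v,i}(G)$. The tables enter only through the loss.

\section{Methodology}

We describe training by the path of its marginals, restrict $F$ to a slice of bounded dimension, and construct instances on which that slice captures the whole landscape.

\subsection{Descent runs}

\begin{definition}\label{def:descent}
Let $\Phi$ be continuous on a compact convex set with a distance $d$ and a base point $o$. A \emph{$\delta$-descent} is a finite sequence $y^0,\dots,y^T$ such that
\[
d(y^0,o)\le\delta,\qquad d(y^l,y^{l+1})\le\delta,\qquad \Phi(y^{l'})\le\Phi(y^l)+\delta\quad\text{for all }l<l'.
\]
Let $V_\delta(\Phi)$ be the infimum of $\Phi(y^T)$ over all $\delta$-descents. The \emph{descent value} is $V(\Phi)=\sup_{\delta>0}V_\delta(\Phi)$.
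\end{definition}

On $\cP$ we use $o=\pu$ and $d(p,p')=\frac1n\sum_i\|p_i-p_i'\|_{\mathrm{TV}}$. One step may therefore reassign $\delta n$ variables. Gradient flow through any network that starts near $\pu$ gives a $\delta$-descent when sampled finely. So does gradient descent with sufficiently small steps. If $n\ge1/\delta$, appending conditional-expectation rounding and greedy local search to any initial part of a $\delta$-descent gives another one. Hence $V_\delta(F)$ also bounds the best rounded incumbent of a run.

\subsection{Profiles and chords}

A \emph{profile} is a probability distribution $\mu$ on pairs $(\theta,y)$, where $\theta\in\cL$ and $y$ is a labeling of its arguments. An assignment $x$ of an instance has a profile, namely the law of $(\theta_j,x_{C_j})$ for uniform $j$. For a stochastic $q\times q$ matrix $K$ with rows $K_a$, define
\[
\Phi_\mu(K)=\Ex_{(\theta,y)\sim\mu}\,\theta(K_{y_1},\dots,K_{y_k}).
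\]
The base point $\Ku$ has uniform rows, and the distance is the largest total variation distance between corresponding rows. The \emph{chord polynomial} is
\[
\varphi_\mu(t)=\Phi_\mu(K^t),\qquad K^t=(1-t)\Ku+t\,\Id,\qquad t\in I_q=\bigl[-\tfrac1{q-1},1\bigr],
\]
with base point $0$ and the usual distance. Its descent value is found by walking downhill from $0$, to the left or to the right, for as long as possible (Lemma~\ref{lem:onedim}).

If $\mu$ is the profile of $x$, then $K\mapsto(K_{x_i})_i$ is a $1$-Lipschitz map into $\cP$ that preserves base points and pulls $F$ back to $\Phi_\mu$. The map $t\mapsto K^t$ does the same for $\Phi_\mu$ and $\varphi_\mu$. Thus
\begin{equation}\label{eq:slice}
V(F)\le V(\Phi_\mu)\le V(\varphi_\mu),\qquad \varphi_\mu(0)=\bar E,\qquad \varphi_\mu(1)=E(x).
\end{equation}

\subsection{Planted instances}

Fix a profile $\mu$. Both models below draw $M$ factors independently given a planted assignment $x^\circ$. Each factor starts from a sample $(\theta,y)\sim\mu$.

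\textbf{Block model.} Let $q$ divide $n$, and let $x^\circ$ use each label $n/q$ times. Apply $\theta$ to a uniformly random scope $C$ with $x^\circ_C=y$. The overlap of $p\in\cP$ is the matrix $K(p)$ whose row $a$ is the average of $p_i$ over $\{i:x^\circ_i=a\}$.

\textbf{Relabeled model.} Let $\cL$ be label-symmetric, and draw $x^\circ$ uniformly. Draw a uniform scope $(i_1,\dots,i_k)$ and independent uniform permutations $\pi_s$ of $[q]$ subject to $\pi_s(x^\circ_{i_s})=y_s$. The factor is $\theta(\pi_1(x_{i_1}),\dots,\pi_k(x_{i_k}))$. The overlap is
\[
t(p)=\frac1n\sum_i\frac{q\,p_i(x_i^\circ)-1}{q-1}\in I_q.
\]
In this model the scopes are independent of $x^\circ$.

\section{Theory: Descent Thresholds and the Square-Root Law}\label{sec:theory}

Appendix~\ref{app:proofs} contains the proofs. We begin with the two bounds that together determine the power of lifting.

\begin{theorem}[One lifting attains every descent value]\label{thm:attain}
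Fix $\eps>0$ and a finite set of instances on $[q]^n$. Append to each an isolated dummy variable with unary energy $\eps\,\mathbf 1[x_0=1]$. There are widths and a single initialization of the residual lifting~\eqref{eq:sage} with the following property. On every instance in the set, joint gradient flow gives an $\eps$-descent of the original marginals, and $F(p)\le V(F)+\eps$ at all sufficiently large times.
\end{theorem}

The set may contain all instances on $n$ variables up to a given description length. The dummy variable does not change the MAP problem. Its small reserve of energy carries the flow past degenerate critical points.

Call a closed interval $I\subseteq I_q$ \emph{walled} for $\varphi$ if $0$ is in its interior and each endpoint either is an endpoint of $I_q$ or satisfies $\varphi>\varphi(0)$.

\begin{theorem}[A barrier for every architecture and training time]\label{thm:barrier}
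For every profile $\mu$ and $\eps>0$ there are $\delta,\alpha>0$ such that, for large $n$ and $M\ge\alpha n$, the following hold with probability at least $1-e^{-n}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In both models, $|E(x^\circ)-\varphi_\mu(1)|\le\eps$ and $|\bar E-\varphi_\mu(0)|\le\eps$.
\item In the block model, $V_\delta(F)\ge V(\Phi_\mu)-\eps$.
\item In the relabeled model, $V_\delta(F)\ge V(\varphi_\mu)-\eps$. The bound persists if the starting condition is weakened to $|t(p^0)|\le2\delta$.
\item In the relabeled model, let $I$ be walled for $\varphi_\mu$, and allow $\delta,\alpha$ to depend on $I$. Every sequence with $|t(p^0)|\le2\delta$, steps of size at most $\delta$, and $F(p^l)\le\bar E+\delta$ throughout satisfies $F(p^l)\ge\min_I\varphi_\mu-\eps$ throughout.
\end{enumerate}
Moreover, in the relabeled model, any $p^0$ chosen from the scopes and independent randomness has $|t(p^0)|\le2\delta$ with probability at least $1-2e^{-2\delta^2n}$.
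\end{theorem}

The last sentence covers any initialization of a network that sees only the graph, including a pretrained one, and it allows $e^{\delta^2n}$ such restarts. Part (iv) drops monotonicity: the loss may oscillate freely below the level $\bar E+\delta$. Every explicit barrier below comes from a walled interval and so holds in this stronger form.

\begin{corollary}[Exact threshold for every language]\label{cor:exact}
Let $s_\cL(c)=\sup\{V(\Phi_\mu):\varphi_\mu(1)\le c\}$, defined when the set is nonempty. Every instance over $\cL$ satisfies $V(F)\le s_\cL(E_\star)$. Conversely, for each such $c$ and each $\eps>0$ there are $\delta>0$ and arbitrarily large instances over $\cL$, with $O(n)$ factors, such that
\[
E_\star\le c+\eps,\qquad V_\delta(F)\ge s_\cL(c)-\eps.
\]
For label-symmetric $\cL$, both statements also hold with $V(\varphi_\mu)$ in place of $V(\Phi_\mu)$.
\end{corollary}

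\paragraph{Nonnegative scores of high order.}
Suppose that $-E$ is an average of nonnegative tables of order $k$. This is weighted Max-$k$-CSP on $q$ labels, for which a random assignment has ratio $q^{-k}$. The best ratio that descent can guarantee is $R(k,q)=\inf V(F)/E_\star$, with the infimum over nonzero instances.

\begin{theorem}[Square-root law]\label{thm:sqrt}
As $k/q\to\infty$,
\[
R(k,q)=(1+o(1))\,\frac{\sqrt{e(q-1)k}}{q^k}.
\]
There are sparse instances made of conjunctions in which a fraction $(1-o(1))/\sqrt{(q-1)k}$ of the factors can be satisfied, while no $\delta$-descent satisfies more than a fraction $(\sqrt e+o(1))q^{-k}$. Here $\delta>0$ depends only on $k$ and $q$.
\end{theorem}

In this range, semidefinite programming achieves ratio $\Omega(qk/q^k)$ in polynomial time~\citep{cmm,mm}. The best lifting therefore loses a factor $\Omega(\sqrt{qk})$. The instances responsible are not computationally hard. In them, the planted label of a variable is demanded less often, in expectation, than each other label. When $M/n$ is a large enough constant, choosing the least demanded label recovers almost all of $x^\circ$. In the Boolean case, unlimited computation improves the descent guarantee by only a constant factor.

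\begin{proposition}[An efficient descending path]\label{prop:efficient}
For $q=2$, a randomized polynomial-time algorithm finds, with high probability, a segment from $\pu$ along which $F$ is nonincreasing and whose endpoint has ratio at least $\sqrt k/(12\cdot2^k)$.
\end{proposition}

\paragraph{Signed tables.}
For general tables we measure the improvement over a random assignment. Given a finite nonempty set $\cD$ of positive integers, let
\[
\gamma(\cD,q)=\inf\frac{\bar E-V(F)}{\bar E-E_\star},
\]
where the infimum runs over nonconstant instances whose tables have all their interaction orders in $\cD$.

\begin{theorem}[Classification by interaction orders]\label{thm:orders}
\[
\gamma(\cD,q)=\begin{cases}
1,&|\cD|=1,\\
(q-1)^{-k},&\cD=\{j,k\}\text{ with }j<k,\ j\text{ odd},\ k\text{ even},\\
0,&\text{otherwise.}
\end{cases}
\]
In particular, the value is $(q-1)^{-2}$ for general pairwise models and $0$ for general models of any order at least three.
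\end{theorem}

For pairwise models the dummy variable is unnecessary, and the flow is exactly the one analyzed in~\citep{remap}.

\begin{theorem}[Lifting versus free logits]\label{thm:pair}
Let $\eps>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every finite set of pairwise instances on $[q]^n$, there are widths and a single initialization of~\eqref{eq:sage}, with marginals within $\eps$ of uniform, from which joint gradient flow reaches
\[
F(p)\le\bar E-(q-1)^{-2}(\bar E-E_\star)+\eps
\]
on every instance in the set. For $q=2$ and small $\eps$, conditional-expectation rounding then returns an exact MAP assignment.
\item There is a binary pairwise instance on which free-logit gradient flow, from every start in a neighborhood of $\pu$, has $\bar E-F(p)\le\eps(\bar E-E_\star)$ at all times.
\end{enumerate}
\end{theorem}

Every finite model can be rewritten as a binary pairwise model with auxiliary variables~\citep{boros}. The barriers are thus a property of the representation. They arise from relaxing high-order factors or large label sets directly.

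\paragraph{Boolean predicates.}
Let $P:\{\pm1\}^k\to\{0,1\}$ have uniform mean $\bar P$, and let $P_d$ be its Fourier part of degree $d$. Consider instances in which $P$ is applied to literals and $-E$ is the satisfied fraction.

\begin{theorem}[When descent beats a random assignment]\label{thm:hast}
If $P_2\ne0$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For some $\eta>0$, every $(1-\eta)$-satisfiable instance has $-V(F)\ge\bar P+\eta$.
\item For some $C\in\R$, we have $CP_1(y)+P_2(y)>0$ whenever $P(y)=1$.
\end{enumerate}
In addition, for every $\eps>0$ there are $\delta>0$ and arbitrarily large satisfiable $3$-SAT instances on which no $\delta$-descent satisfies more than a fraction $7/8+\eps$.
\end{theorem}

Condition (ii) is Hast's sufficient condition for beating a random assignment in polynomial time~\citep{hast}. For descent it is also necessary, however long the run.

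\section{Conclusion}

A lossless lifting can select the best descending path of the multilinear energy and can do no more. In the worst case, the value of that path is given by a problem of bounded dimension. Binary pairwise models present no obstruction. Additional labels cost a factor $(q-1)^2$, general third-order factors remove every guarantee on the improvement, and nonnegative scores of high order obey a square-root law. A solver that does better must use an informed start, large steps, a substantial rise in the loss, or a decoder that is not itself a descent.

\appendix

\section{Related work}\label{app:related}

\textbf{Gradient-based and neural solvers.}
The residual lifting and the observation that it changes only the metric are due to Wang et al.~\citep{remap}. Gamarnik~\citep{gamarnik} bounds constant-depth GNNs on unplanted random instances through locality and the overlap gap property. Our barrier uses the training path instead, so it is indifferent to depth and to global communication through shared weights. Karalias et al.~\citep{satfund} give convergence certificates and symmetry obstructions for gradient descent on the multilinear SAT loss. Koehler and Shin~\citep{koehler} give a four-variable quadratic on which unlifted gradient flow from the origin misses the optimum. Theorem~\ref{thm:pair}(ii) is a quantitative example of the same kind.

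\textbf{Approximation thresholds.}
Khanna et al.~\citep{kmsv} bound local search by its worst local optimum. The descent value concerns the best path from the uniform point, so a bad local optimum alone says nothing about it. The polynomial-time ratio for Max-$k$-CSP is $\Theta(qk/q^k)$ for $k\ge q$, with algorithms in~\citep{cmm,mm} and NP-hardness in~\citep{chan}. The threshold $7/8$ for satisfiable $3$-SAT matches H{\aa}stad's NP-hardness bound~\citep{hastad}. Corollary~\ref{cor:exact} is an unconditional counterpart, for descent, of Raghavendra's theorem~\citep{ragh}. Reducing to a symmetrized multilinear function is in the spirit of Vondr\'ak's symmetry gap~\citep{vondrak}. The second-moment step behind~\eqref{eq:localmax} is the familiar one that limits the atoms of the pairwise independent distributions used in~\citep{am}.

\textbf{Planted instances.}
Planting with a prescribed distribution of local patterns is standard~\citep{fpv}. Jia, Moore and Strain~\citep{jms} introduced plantings whose first-order statistics point away from the solution, and several of our examples use this idea. Wells in the overlap with a planted signal are a known obstruction for Markov chains~\citep{bwz}. What we add is that these obstructions are the only worst-case ones for descent, together with their exact strength.

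\textbf{Designed networks.}
Abbe and Sandon~\citep{abbe}, Abbe et al.~\citep{akmss} and Welper~\citep{welper} design networks whose discrete gradient steps execute a prescribed algorithm. Lemma~\ref{lem:steer} shares the idea of controlling training through the initial weights. It simulates no computation and gives no efficiency bound.

\section{Proofs of Section~\ref{sec:theory}}\label{app:proofs}

A \emph{strict path} for a smooth function is a continuous, piecewise smooth path along which the function has negative derivative on each of finitely many closed pieces. Strict paths in the interior of $\cP$ lift to logits by $z=\log p$.

We use two elementary facts. First, if $\sigma:[0,1]\to\R^{nq}$ is strict, then so is $\sigma(s)+(1-s)h$ for all small $h$. The starting point may therefore be moved slightly. Second, corners can be smoothed by local mollification without losing strictness, because the descent directions at a point form an open convex set.

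\subsection{Proof of Lemma~\ref{lem:steer}}

\begin{lemma}[Simultaneous steering]\label{lem:steer}
Let $F_1,\dots,F_N$ be the objectives of instances on the same variables, and let $p^0$ be interior. Suppose each $F_j$ has an interior strict path from $p^0$ to a point $p^j$. For every $\eps>0$ there are widths and one initialization of~\eqref{eq:sage}, with marginals within $\eps$ of $p^0$, from which joint gradient flow on instance $j$ reaches a loss below $F_j(p^j)+\eps$, for every $j$.
\end{lemma}

\begin{proof}
Write $\ell_j=F_j\circ\mathrm{softmax}$ and $z_j=\log p^j$, including $j=0$ in the latter. We construct a smooth map $H:\R^2\to\R^{nq}$ such that the gradient flow of $\ell_j\circ H$ from $0$ reaches the value $\ell_j(z_j)$, and then realize it by a network.

\emph{Step 1: distinct initial directions.}
Objectives related by a positive affine transformation have the same trajectories up to time change. When constructing $H$, keep one representative of each such class, with the lowest of its targets.

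Suppose that the gradients of $F_i$ and $F_j$ along $\cP$ are everywhere linearly dependent. Use the coordinates $p_l(a)$ with $a<q$, in each of which both functions are affine. Near a point where some partial derivative $\partial F_j$ is nonzero, $F_i=g(F_j)$ for a smooth $g$. Differentiating twice in that coordinate gives $g''(F_j)(\partial F_j)^2=0$. Thus $g$ is affine, and the polynomial identity extends to all of $\cP$.

It follows that, after an arbitrarily small change of $z_0$, any two of the nonzero vectors $\nabla\ell_j(z_0)$ are linearly independent or point in opposite directions. For a generic matrix $T\in\R^{nq\times2}$, the vectors $T^\top\nabla\ell_j(z_0)$ are then nonzero and have distinct directions. Put $H_0(w)=z_0+Tw$.

\emph{Step 2: prescribing the map along each trajectory.}
Let $w_j(s)$, $0\le s\le3a$, be the gradient-flow trajectory of $\ell_j\circ H_0$ from $0$, parameterized by arc length, and let $\nu_j(s)$ be its unit normal. For small $a$ these arcs are embedded and meet only at $0$.

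The path $H_0(w_j(s))$ is strict for $\ell_j$. For small $a$, there is also a strict path from $H_0(w_j(3a/2))$ to $z_j$. Concatenating and smoothing gives a smooth path $\sigma_j$, defined slightly beyond $s=2a$, with
\[
\sigma_j(s)=H_0(w_j(s))\ \ (s\le a),\qquad \sigma_j(2a)=z_j,\qquad(\ell_j\circ\sigma_j)'<0.
\]
Let $N_j(s)$ be the orthogonal projection of $T\nu_j(s)$ onto $\nabla\ell_j(\sigma_j(s))^\perp$. For $s\le a$ we have $N_j=T\nu_j$, since $\nu_j$ is orthogonal to $\nabla(\ell_j\circ H_0)$.

Choose thin, pairwise disjoint tubes around the arcs $w_j([a,2a])$, each avoiding the other trajectories. In tube $j$ use coordinates $w=w_j(s)+y\nu_j(s)$, and set
\[
H(w)=H_0(w)+\chi_j(w)\bigl(\sigma_j(s)+yN_j(s)-H_0(w)\bigr).
\]
Here $\chi_j$ is smooth, compactly supported in the tube, and equal to $1$ near $w_j([a,2a])$. Outside the tubes put $H=H_0$. The bracket vanishes for $s\le a$, so $H=\sigma_j(s)+yN_j(s)$ for small $y$ and all $s\in[0,2a]$.

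On this arc the frame $(\partial_s,\partial_y)$ is orthonormal, and
\[
\partial_y(\ell_j\circ H)=0,\qquad\partial_s(\ell_j\circ H)<0.
\]
The gradient flow therefore follows the arc and reaches $w_j(2a)$ in finite time, where $H=z_j$.

\emph{Step 3: realization with all weights trained.}
Interpolating in the last argument gives a smooth map $\R^3\to\R^q$ whose value at $(w,\tanh i)$ is the $i$th block of $H(w)$. Networks with one hidden $\tanh$ layer approximate smooth maps together with their first derivatives, uniformly on compact sets~\citep{hsw}. By continuous dependence of flows over finite times, we may replace $H$ by
\[
\widetilde H_i(w)=W\tanh\bigl(Aw+a'\tanh i+b\bigr)+b'
\]
at an arbitrarily small cost in the starting point and in the attained losses.

Use scalar embeddings and three first-layer units in~\eqref{eq:sage}. For large $\Lambda$, introduce rescaled parameters as follows.
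\begin{itemize}[leftmargin=*]
\item The embeddings are $\Lambda^{-1/2}\xi_i$.
\item The first two units have self weights $\Lambda^{-1/2}\alpha$, neighbor weights $\Lambda^{-1/2}\beta$ and biases $\Lambda^{-1}w$, with $\alpha,\beta,w\in\R^2$.
\item The third unit has self weight $\Lambda^{1/2}\alpha'$ and neighbor weight $\Lambda^{1/2}\beta'$.
\item The columns of $A_2$ and $B_2$ that read the first two units are $\Lambda A$ and $\Lambda B$.
\end{itemize}
All other parameters, including $u$, are unscaled. In these coordinates $\Lambda$ enters only through $\Lambda\tanh(\cdot/\Lambda)$ and through decoder inputs that tend to zero. Hence the loss converges as $\Lambda\to\infty$, locally uniformly with all derivatives.

Initialize $\xi_i=i$ and $\alpha'=1$. Take $A,a',b$ for the self weights and bias of the second layer, and $W,b'$ for the decoder of $h^{(2)}$. Set everything else to zero. With only $w$ varying, the limiting logits are $\widetilde H(w)$, whatever the graph.

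If a parameter equals $c$ times its rescaled version, the latter moves with velocity $-c^{-2}$ times its partial derivative. The factor $c^{-2}$ is $\Lambda^2$ for $w$ and at most $\Lambda$ for every other coordinate. After time is rescaled by $\Lambda^2$, the joint vector field thus converges locally in $C^1$ to one that moves only $w$. From our initialization, this limit is the gradient flow of $\ell_j\circ\widetilde H$. There are finitely many instances and finite time horizons, so one large $\Lambda$ works for all of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}

\begin{proof}
Put $\delta=\eps/4$ and consider one instance. For arbitrarily small $\delta'$ there is a $\delta'$-descent ending below $V(F)+\delta/2$. Prepend $\pu$, interpolate linearly, and contract slightly toward $\pu$. By uniform continuity, we obtain an interior polygonal path $\sigma:[0,1]\to\cP$ from $\pu$ such that $f=F\circ\sigma$ satisfies
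\[
f(1)\le V(F)+\delta,\qquad f(s')\le f(s)+\delta\quad(s<s').
\]
The running minimum $m(s)=\min_{[0,s]}f$ is nonincreasing and piecewise polynomial, and $0\le f-m\le\delta$. Define
\[
b(s)=m(s)-f(s)+\delta(3-s)\in[\delta,3\delta].
\]
Give label $1$ of the dummy variable probability $b(s)/\eps$, and spread the remaining mass evenly. The total energy is then $m(s)+\delta(3-s)$, whose derivative is at most $-\delta$. This is an interior strict path. Its starting point is the same for every instance, and its final energy is at most $V(F)+3\delta$.

Apply Lemma~\ref{lem:steer} with tolerance $\delta$. The total loss falls below $V(F)+\eps$ and stays there. It is nonincreasing and always lies between $F$ and $F+\eps$, which gives both conclusions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier} and Corollary~\ref{cor:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix $\delta>0$, condition on $x^\circ$, and let $B$ bound the absolute values of the tables. We first compute $\Ex F(p)$. Drawing the entries of a scope independently, with repetitions allowed, changes the mean of $\theta(p_{i_1},\dots,p_{i_k})$ by $O(1/n)$, uniformly in $p$.

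In the block model, multilinearity then gives $\Ex F(p)=\Phi_\mu(K(p))+O(1/n)$. In the relabeled model, the image of $p_i$ under $\pi_s$, averaged over $\pi_s$, has mass $p_i(x_i^\circ)$ at $y_s$ and is uniform elsewhere. Averaging over $i$ gives the row $K^{t(p)}_{y_s}$. Hence $\Ex F(p)=\varphi_\mu(t(p))+O(1/n)$.

The function $F-\Ex F$ is affine in each block, so its largest absolute value on $\cP$ is attained at one of the $q^n$ vertices. By Hoeffding's inequality, this value exceeds $\delta/2$ with probability at most $2q^n\exp(-M\delta^2/(8B^2))$. For large $\alpha$ and $n$, with probability at least $1-e^{-n}$, we therefore have
\begin{equation}\label{eq:uniform}
\sup_{p\in\cP}|F(p)-\Phi_\mu(K(p))|\le\delta,\qquad\text{respectively}\qquad\sup_{p\in\cP}|F(p)-\varphi_\mu(t(p))|\le\delta.
\end{equation}
We take $\delta\le\eps/2$. Evaluating at $x^\circ$ and at $\pu$ gives (i).

The map $K(\cdot)$ is $q$-Lipschitz and $t(\cdot)$ is $2$-Lipschitz. By~\eqref{eq:uniform}, the overlaps of a $\delta$-descent of $F$ form a $3q\delta$-descent of $\Phi_\mu$ or $\varphi_\mu$. In the second case, the start enters only through $|t(p^0)|\le2\delta$. Choose $\delta$ so small that $V_{3q\delta}\ge V-\eps/2$ for both reduced functions. One more use of~\eqref{eq:uniform} gives (ii) and (iii).

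In (iv), every overlap satisfies $\varphi_\mu(t(p^l))\le\varphi_\mu(0)+3\delta$. For small $\delta$, this excludes the $2\delta$-neighborhood of each endpoint of $I$ that is interior to $I_q$. The overlaps start in $I$ and move by at most $2\delta$ per step, so they stay in $I$. Now~\eqref{eq:uniform} gives the bound.

Finally, suppose $p^0$ is independent of $x^\circ$. Given $p^0$, the terms of $t(p^0)$ are independent, have mean zero and lie in $[-1,1]$. Hoeffding's inequality gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the first statement, apply~\eqref{eq:slice} to the profile of a MAP assignment. For the converse, take a profile within $\eps/2$ of the supremum and apply Theorem~\ref{thm:barrier} with tolerance $\eps/2$. Use the block model for $\Phi_\mu$ and the relabeled model for $\varphi_\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onedim}}

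\begin{lemma}[Descent on a chord]\label{lem:onedim}
Let $\varphi$ be a polynomial. Let $[t_-,t_+]\subseteq I_q$ be the largest interval containing $0$ on which $\varphi$ does not increase as one moves away from $0$. Then $V(\varphi)=\min\{\varphi(t_-),\varphi(t_+)\}$.
\end{lemma}

\begin{proof}
Both endpoints are reached by $\delta$-descents for every $\delta$. If $t_+<1$, then $\varphi$ is strictly increasing on $[t_+,t_++\eta]$ for all small $\eta>0$. A $\delta$-descent that passes $t_++\eta$ first comes within $\delta$ of $t_+$ and later within $\delta$ of $t_++\eta$. For small $\delta$ this forces an increase larger than $\delta$. The same argument applies on the left. Let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
A nonnegative table is a nonnegative combination of conjunctions, each demanding one label of each of its $k$ variables. Normalize the total weight to one. Given an assignment, let $J$ be the number of demands that it meets in a random conjunction. Its score is $c=\Pr(J=k)$.

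Parameterize its chord by the probability $r=\frac1q+(1-\frac1q)t\in[0,1]$ of the assigned label. The score along the chord is $q^{-k}g(r)$, where
\[
g(r)=\Ex\Bigl[(qr)^J\Bigl(\frac{q(1-r)}{q-1}\Bigr)^{k-J}\Bigr],\qquad g(1/q)=1.
\]
For $0<r<1$ put $\lambda=\log\frac{(q-1)r}{1-r}$, and let a subscript $r$ denote the law of $J$ tilted by $e^{\lambda J}$. Then
\begin{gather*}
g(r)=\Ex e^{\lambda J}\Bigl(\frac q{e^\lambda+q-1}\Bigr)^k,\qquad \Pr\nolimits_r(J=k)=\frac{c(qr)^k}{g(r)},\\
\frac{d\log g}{d\lambda}=\Ex_rJ-kr,\qquad\frac{d^2\log g}{d\lambda^2}=\operatorname{Var}_rJ-kr(1-r).
\end{gather*}
At a point where the first derivative vanishes and the second is nonpositive,
\[
\Pr\nolimits_r(J=k)\,k^2(1-r)^2\le\operatorname{Var}_rJ\le kr(1-r).
\]
At such a point, therefore,
\begin{equation}\label{eq:localmax}
\Ex_rJ=kr,\qquad g(r)\ge c\,k\,(qr)^k\,\frac{1-r}r.
\end{equation}
Write $N=(q-1)k$, and let $\mathrm{KL}$ denote the relative entropy between Bernoulli laws.

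\emph{Lower bound.}
Take an optimal assignment, and let $g^*$ be the largest value reached by walking uphill from $r=1/q$. By~\eqref{eq:slice}, it suffices to show $g^*\ge(1-o(1))c\sqrt{eN}$, uniformly over instances. We may assume that $k$ is large and that
\begin{equation}\label{eq:assume}
g^*<c\sqrt{eN}.
\end{equation}

Suppose first that $\Ex J>k/q$. The walk to the right then ends at some $r_+>1/q$. If $r_+\le1-1/k$, then~\eqref{eq:localmax} holds at $r_+$. Since $r^{k-1}(1-r)$ increases on $[0,1-1/k]$, it gives $g(r_+)\ge cN$. If $r_+>1-1/k$, then $g(r_+)\ge c(qr_+)^k\ge cq^k/4$. Both contradict~\eqref{eq:assume}.

Hence $\Ex J\le k/q$. This implies $c\le1/q$ and
\begin{equation}\label{eq:rest}
m:=\Ex[J\mid J<k]\le k\,\frac{1/q-c}{1-c}\le k\Bigl(\frac1q-c\Bigl(1-\frac1q\Bigr)\Bigr).
\end{equation}
Put $\eta=\sqrt{e/N}\le1/4$ and
\[
r_1=\frac1q-(1-2\eta)\,c\Bigl(1-\frac1q\Bigr)\in(0,1/q).
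\]
We claim that the walk to the left ends at a point $r_-\le r_1$. This is clear if $r_-=0$. Otherwise~\eqref{eq:localmax} holds at $r_-$. This includes the case $r_-=1/q$, because the first derivative there is nonpositive and the walk cannot begin.

Since $(1-r_-)/r_-\ge q-1$, inequalities~\eqref{eq:localmax} and~\eqref{eq:assume} give $(qr_-)^k\le\eta$. As $g(r_-)\ge1$, we get $\Pr_{r_-}(J=k)\le\eta c$. Tilting with $\lambda\le0$ cannot increase the conditional mean $m$. Thus
\[
kr_-=\Ex_{r_-}J\le m+\eta ck\le kr_1,
\]
where the last step uses~\eqref{eq:rest} and $2(1-1/q)\ge1$. This proves the claim.

At $r_1$ we have $\lambda<0$ and $m\le kr_1$. Jensen's inequality gives $\Ex e^{\lambda J}\ge(1-c)e^{\lambda m}\ge(1-c)e^{\lambda kr_1}$, and so
\[
g^*\ge g(r_1)\ge(1-c)\exp\bigl(k\,\mathrm{KL}(r_1\|1/q)\bigr).
\]
For $r\le r'\le1/2$ we have $\mathrm{KL}(r\|r')\ge(r'-r)^2/(2r'(1-r'))$, because the second derivative in $r$ is at least $1/(r'(1-r'))$. With $A=c\sqrt N$, this yields
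\[
g^*\ge(1-c)\exp\bigl((1-2\eta)^2A^2/2\bigr).
\]
Since $c\le1/2$ and $g^*<\sqrt eA$, the number $A$ is bounded by an absolute constant. Hence $c=O(N^{-1/2})$. The inequality $e^{x^2/2}\ge\sqrt e\,x$ now gives
\[
g^*\ge(1-c)(1-2\eta)\sqrt e\,A=\bigl(1-O(N^{-1/2})\bigr)\,c\sqrt{eN}.
\]

\emph{Upper bound.}
Let $\sigma^2=\frac1q(1-\frac1q)$ and $j=\lfloor k/q-\sigma\sqrt k\rfloor$, which is nonnegative for large $k/q$. Take a profile with $J=k$ with probability $c$ and $J=j$ otherwise, where
\[
c=\Bigl(1-\frac1k\Bigr)\frac{k/q-j}{k-j}=\frac{1+o(1)}{\sqrt N}.
\]
Then $\Ex J<k/q$, so $g$ strictly decreases on some interval $[1/q,r_0]$. The range $0\le r\le r_0$ is therefore walled for the energy $-q^{-k}g$.

For $r\le1/q$, bound the term with $J=k$ by $c$, and bound the other term by its maximum, attained at $r=j/k$. This gives
\[
g(r)\le c+\exp\bigl(k\,\mathrm{KL}(j/k\,\|\,1/q)\bigr)=\sqrt e+o(1).
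\]
The last equality is Taylor's formula, which applies because $\sigma\sqrt k\to\infty$ and $qj/k\to1$. Apply Theorem~\ref{thm:barrier}(i) and (iv) to the language of conjunctions, with $\eps=q^{-k}/k$. The resulting instances have the stated properties and give the matching bound on $R(k,q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:efficient}}

\begin{proof}
Normalize the conjunction weights as above, and let $c$ be the optimal score. For $x\in\{\pm1\}^n$, let $S=2J-k$ be the sum of the literals of a random conjunction. The function $x\mapsto\Ex S^2$ is a positive semidefinite quadratic form with maximum at least $ck^2$. For such forms, hyperplane rounding of the semidefinite relaxation attains at least $2/\pi$ of the maximum in expectation~\citep{nesterov}. By repetition we find $x$ with $\Ex S^2\ge ck^2/2$. Replacing $x$ by $-x$ if necessary, assume $\Ex S\ge0$.

At the marginals with means $x_i\tanh\lambda$, the score is $2^{-k}g(\lambda)$, where $g(\lambda)=\Ex e^{\lambda S}/\cosh^k\lambda$. Let $\lambda_1\le k^{-1/2}$ be maximal such that $g$ is nondecreasing on $[0,\lambda_1]$. It is found by root isolation for a polynomial in $\tanh\lambda$. Put $g_1=g(\lambda_1)\ge1$, and note that $\Ex e^{\lambda_1S}\le\sqrt e\,g_1$.

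We claim that the positive part of $S$ satisfies $\Ex S_+^2\le4kg_1$. If $\lambda_1=k^{-1/2}$, this follows from $S_+^2\le2ke^{\lambda_1S}$. Otherwise $(\log g)'=0$ and $(\log g)''\le0$ at $\lambda_1$. The tilted law of $S$ then has mean $k\tanh\lambda_1\le\sqrt k$ and variance at most $k$. Hence
\[
\Ex S_+^2\le\Ex[S^2e^{\lambda_1S}]\le2k\,\Ex e^{\lambda_1S}\le4kg_1.
\]
For the negative part, $\Ex S_-^2\le k\,\Ex S_-\le k\,\Ex S_+\le2k^{3/2}g_1$. Adding the two bounds gives $ck^2/2\le6k^{3/2}g_1$, so $g_1\ge c\sqrt k/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orders}}

\begin{proof}
Subtract a constant so that $\bar E=0$. We have $\theta(K^t_{y_1},\dots,K^t_{y_k})=\sum_St^{|S|}\theta_S(y)$, so every chord polynomial has the form $\sum_{d\in\cD}a_dt^d$. Conversely, every such polynomial occurs. Put $\chi(a)=(q\mathbf 1[a=1]-1)/(q-1)$, and take
\[
\theta(x)=\sum_{d\in\cD}a_d\,\chi(x_1)\cdots\chi(x_d),\qquad y=(1,\dots,1).
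\]
The relabelings of $\theta$ form a label-symmetric language with interaction orders in $\cD$.

\emph{Lower bounds.}
Let $\varphi$ be the chord polynomial of a MAP assignment. Its minimum on $I_q$ is $\varphi(1)=E_\star<0$, so $\varphi'(1)\le0$. If $|\cD|=1$, then $\varphi$ decreases on $[0,1]$, and the ratio is one.

Now let $\varphi=at^j+bt^k$ with $j<k$, $j$ odd and $k$ even. If $a\le0$, then $\varphi'(t)/t^{j-1}=ja+kbt^{k-j}$ is monotone on $[0,1]$ and nonpositive at both ends. Descent again reaches $E_\star$. If $a>0$, then $b<E_\star$, and both terms decrease as $t$ moves left from $0$. Descent reaches $\varphi(-1/(q-1))\le(q-1)^{-k}E_\star$. In the remaining cases, $V(F)\le\bar E$ gives $\gamma\ge0$.

\emph{Upper bounds.}
Always $\gamma\le1$. For $j<k$ in $\cD$ and small $\eta>0$, take $\varphi=\eta t^j-t^k$. Then $\varphi(1)=\eta-1$, and $\varphi>0$ on some $(0,t_0]$. We choose a walled interval according to parity.
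\begin{itemize}[leftmargin=*]
\item If $j$ is even, $[-t_0,t_0]$ is walled for small $t_0$, with minimum $0$.
\item If $k$ is odd, $[-1/(q-1),t_0]$ is walled, with minimum at least $-\eta$.
\item If $j$ is odd and $k$ is even, the latter interval is walled, with minimum at least $-\eta-(q-1)^{-k}$.
\end{itemize}
Apply Theorem~\ref{thm:barrier}(i) and (iv), and let $\eps,\eta\to0$. This settles $|\cD|=2$. If $\cD$ contains $d_1<d_2<d_3$, use the pair $(d_2,d_3)$ when $d_2$ is even and $(d_1,d_2)$ when $d_2$ is odd.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
(i) Constant instances need no argument. For any other instance, let $h$ be the vector from $\pu$ to a MAP vertex, and write $F(\pu+th)=\bar E+at+bt^2$. Then $a+b=E_\star-\bar E<0$ and $a+2b\le0$. If $a+2b=0$, then $a<0$. In every case $a+2b(1-\eta)<0$ for all small $\eta>0$.

Fix such an $\eta$ for the whole finite set, and choose a common $p^0$ sufficiently close to $\pu$. On the parallel line,
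\[
F(p^0+th)=F(p^0)+\tilde at+bt^2.
\]
This line is interior for $-\frac{1-\eta}{q-1}\le t\le1-\eta$. The coefficient $\tilde a$ is an affine function of $p^0$ that equals $a$ at $\pu$. It is not identically zero, since $(a,b)\ne(0,0)$. We may therefore assume, for every instance, that $\tilde a\ne0$, that it has the sign of $a$ when $a\ne0$, and that $\tilde a+2b(1-\eta)<0$.

If $\tilde a<0$, the derivative in $t$ is affine and negative at both $0$ and $1-\eta$. This segment is a strict path, and it ends near energy $E_\star$. If $\tilde a>0$, then $a\ge0$ and $b\le E_\star-\bar E$. The segment from $0$ to $-\frac{1-\eta}{q-1}$ is then strict, and it ends near
\[
\bar E-\frac a{q-1}+\frac b{(q-1)^2}\le\bar E-\frac{\bar E-E_\star}{(q-1)^2}.
\]
The errors vanish as $\eta\to0$ and $p^0\to\pu$. Lemma~\ref{lem:steer} gives the initialization. For $q=2$, take $\eps$ below the gap between the two lowest energy levels of every nonconstant instance in the set. Rounding does not increase $F$, so it returns a minimizer.

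(ii) For spins $x_0,\dots,x_n\in\{\pm1\}$ and $0<\eta<1/2$, let
\[
E(x)=-\eta x_0-(1-\eta-x_0)\,\frac1n\sum_{i=1}^nx_i.
\]
Then $\bar E=0$ and $E_\star\le-2(1-\eta)$. Let $m_i$ be the mean of $x_i$, and put $\bar m=\frac1n\sum_{i\ge1}m_i$. Free-logit flow reads
\[
\dot m_0=\tfrac12(1-m_0^2)^2(\eta-\bar m),\qquad \dot m_i=\tfrac1{2n}(1-m_i^2)^2(1-\eta-m_0)\quad(i\ge1).
\]
Start with all $|m_i|\le\eta/4$. As long as $\bar m\le\eta/2$, the mean $m_0$ increases, and it passes $1-\eta$ within a time independent of $n$. Since $\bar m$ moves at speed at most $1/n$, this happens before $\bar m$ reaches $\eta/2$ when $n$ is large. From then on $m_0$ increases and $\bar m$ decreases, so $F\ge-2\eta$. Monotonicity of $F$ extends this bound to earlier times. Choose $\eta$ with $\eta/(1-\eta)\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hast}}

\begin{proof}
A profile determines a distribution $Q$ of the literal values $y\in\{\pm1\}^k$, and every $Q$ arises. The score along the chord is
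\[
-\varphi(t)=\bar P+\sum_{d\ge1}a_dt^d,\qquad a_d=\Ex_QP_d.
\]
The coefficients are bounded in terms of $P$ alone.

Assume (ii). There is $\kappa>0$ such that $Ca_1+a_2\ge2\kappa$ whenever $\Ex_QP$ is close enough to $1$. Then $a_2\ge\kappa$ or $|Ca_1|\ge\kappa$. Walk in a direction for which $a_1t\ge0$. In either case the score increases over an interval whose length depends only on $P$ and $C$, by an amount bounded below in terms of $P$ and $C$. With~\eqref{eq:slice}, this gives (i).

Assume that (ii) fails. The convex hull of the points $(P_1(y),P_2(y))$ with $P(y)=1$ must meet the ray $\{0\}\times(-\infty,0]$. Otherwise strict separation would give a linear form that is positive on the hull and has a nonnegative second coefficient. Increasing that coefficient slightly and dividing by it would give (ii).

So some $Q_0$ supported on $P^{-1}(1)$ has $a_1=0$ and $a_2\le0$. For small $\kappa>0$, let $Q_1$ have density $1-\kappa P_2$ with respect to the uniform distribution. It has $a_1=0$ and $a_2=-\kappa\,\Ex P_2^2<0$. The mixture $(1-\eta)Q_0+\eta Q_1$ has planted score at least $1-\eta$, and its score has a strict local maximum at $t=0$. A small interval around $0$ is therefore walled. Theorem~\ref{thm:barrier}(i) and (iv), with $\eta$ and $\eps$ arbitrarily small, show that (i) fails.

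For $3$-SAT, let the planted assignment satisfy exactly one literal with probability $\frac34+\eta$, and all three with probability $\frac14-\eta$. Every planted instance is satisfiable. The violated fraction along the chord is
\[
\varphi(t)=\frac{(\frac34+\eta)(1-t)(1+t)^2+(\frac14-\eta)(1-t)^3}8=\frac{1+4\eta t-4\eta t^2-t^3}8.
\]
For small $t_0>0$ the interval $[-1,t_0]$ is walled, and $\varphi\ge\frac18-\eta$ on it. Apply Theorem~\ref{thm:barrier}(iv) with $\eta=\eps/2$ and tolerance $\eps/2$.
\end{proof}

\section{Limitations}

The attaining networks are existence results. Their weights depend on the finite set of instances, and we give no useful bound on width, weight size or training time. They show that the barriers are tight. They say nothing about success from standard random weights.

The barriers concern runs with small steps whose loss is nearly monotone or, for a walled interval, stays below $\bar E+\delta$. The tolerance $\delta$ is independent of $n$, but it may be very small as a function of $k$, $q$ and $\eps$. Adam and annealing are covered only on runs that meet these conditions. Node-wise argmax decoding is not covered, since it can change all marginals at once.

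The thresholds are worst-case quantities, realized by planted instances. Individual instances, including unplanted random ones, may admit much better descending paths.

\end{document}
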